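# A Short Convergence Proof for CHOCO-SGD on Non-Strongly Convex Objectives

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

CHOCO-SGD lets a network of nodes minimize the average of their local functions while exchanging only compressed messages. Li and Xu proved that, on smooth convex objectives, it keeps the $O(1/\sqrt{nT})$ rate of the uncompressed method once the compression fidelity exceeds a threshold. We give a much shorter proof of their theorem. Measured over the whole run, the compression error is a small multiple of the movement of the parameters. It follows that compression at most doubles the bound on the perturbation that ordinary gossip must absorb. A shifted comparison point then gives the descent inequality without any estimate of the gradient norm. The proof needs no coupled error recursions, joint Lyapunov function or symmetry of the weights. It also allows a lower fidelity and a larger step size, and gives smaller constants.

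**KEYWORDS**

Distributed stochastic optimization; compression fidelity; non-strongly convex objective function; small-gain argument

## 1 Introduction

In distributed learning, each of $n$ nodes holds part of the data and communicates only with its neighbors. Together they seek

$$\mathbf{x}^*\in\arg\min_{\mathbf{x}\in\mathbb{R}^d}\left[f(\mathbf{x})=\frac1n\sum_{i=1}^n f_i(\mathbf{x})\right],\tag{1}$$

where $f_i(\mathbf{x})=\mathbb{E}_{\zeta}F_i(\mathbf{x},\zeta)$ is the mean loss on the data of node $i$. We assume that a minimizer exists.

Distributed stochastic gradient descent (DSGD) solves this problem by combining local gradient steps with averaging between neighbors. CHOCO-SGD [1] reduces the traffic by compressing the messages. Li and Xu [2, Theorem 4.1] analyzed its version with unit consensus step size for objectives that are convex but need not be strongly convex.

The difficulty is feedback: compression errors create disagreement between nodes, and disagreement creates new compression errors. The proof in [2] follows both quantities from round to round. We show that one inequality for a single number is enough. Our contributions are the following:

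- We prove the theorem of [2] at full strength, directly from its assumptions. No result from the literature is invoked.
- The same proof extends the step size range from $1/(8L)$ to $1/L$, relaxes the fidelity threshold, and removes the compression-dependent term from the bound.
- For symmetric weights, a small refinement gives the exact worst-case fidelity threshold for bounded disagreement. The main proof does not depend on this supplement.

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm, so that $\|UB\|\le\|U\|\|B\|_2$. The identity matrix is $\mathbf{I}$, the all-ones column is $\mathbf{1}$, and $J=\mathbf{1}\mathbf{1}^{\mathrm T}/n$.

## 2 Related Work

**Consensus algorithm.** Koloskova et al. [1] proved that compressed gossip contracts the sum of the squared consensus and compression errors. This result underlies the non-convex analysis in [3] and was refined by Zhou et al. [4]. Zhang et al. [5] showed that the consensus step size need not shrink with the spectral gap. These works tune that step size and use symmetric weights, so they do not contain the theorem of [2].

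**Distributed optimization.** The usual descent lemma for DSGD bounds the squared average gradient by the optimality gap and absorbs it with a small step size; see [6, Lemma 8] and [2, Eqs. (10)–(18)]. We avoid this by combining two known ideas. One is to view the average of the local gradients as an inexact gradient [7,8]. The other is the shift of the comparison point in the textbook proof of cocoercivity [9, Lemma 3.5].

**Parameter/gradient compression.** The closest results to [2] are those of Taheri et al. [10], who proved a push-sum analogue under a fidelity threshold, and of Toghani and Uribe [11], who removed that threshold with a consensus step size. Like [2,11], we write the algorithm as perturbed gossip and unroll it. Unsquared norms appear in [11, Theorem 1], where two coupled recursions are closed by induction.

Our way of closing the feedback loop is the small-gain argument of Zames [12], which Nedić et al. [13] applied to gradient tracking. Tang et al. [14] bounded time-summed compression errors for a different algorithm, with unbiased compression and symmetric weights. Controlling a compression error by the movement of the tracked quantity is familiar from EF21 [15]. Our contribution is to arrange these ideas so that the round-by-round estimates become unnecessary. Table 1 compares the arguments.

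**Table 1:** Arguments that bound the disagreement between nodes

| Literature | Weights | Consensus step size | Argument |
|---|---|---|---|
| [1,3,4] | Symmetric | Tuned | Contraction of a joint Lyapunov function |
| [11] | Column stochastic | Tuned | Two coupled recursions and induction |
| [2] | Doubly stochastic | 1 | Two coupled recursions and induction |
| This work | Doubly stochastic | 1 | One inequality of the form $w\le w/2+c$ |

## 3 CHOCO-SGD Algorithm

The nodes lie on an undirected graph $\mathcal G$. The weight matrix $A=(a_{ij})$ is supported on its edges and the diagonal. Messages pass through an operator $Q$, which may be random and biased.

**Assumption 3.1.** For some fidelity $\omega\in(0,1]$ and every $\mathbf{x}\in\mathbb{R}^d$,

$$\mathbb{E}_Q\|Q(\mathbf{x})-\mathbf{x}\|^2\le(1-\omega)\|\mathbf{x}\|^2 .$$

For example, Top-$k$ sparsification has $\omega=k/d$. We put $\rho=\sqrt{1-\omega}$.

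Node $i$ keeps a parameter $\mathbf{x}_i(t)$ and shares an estimate $\hat{\mathbf{x}}_i(t)$ of it with its neighbors. Let $X(t)$, $\hat X(t)$ and $\nabla(t)$ be the $d\times n$ matrices with columns $\mathbf{x}_i(t)$, $\hat{\mathbf{x}}_i(t)$ and $\nabla F_i(\mathbf{x}_i(t),\zeta_{i,t})$. With $Q$ acting on each column, the algorithm of [2, Eq. (8)] is as follows.

**Algorithm 1: CHOCO-SGD.** Start from $X(1)=\hat X(1)=0$. For $t=1,\dots,T$, set

$$\begin{aligned}\hat X(t+1)&=\hat X(t)+Q\big(X(t)-\hat X(t)\big),\\ X(t+1)&=X(t)+\hat X(t+1)(A-\mathbf{I})-\alpha\nabla(t).\end{aligned}\tag{2}$$

As in [2], every round uses fresh randomness. Given the past, the $n$ stochastic gradients are independent and unbiased. The average parameter is $\bar{\mathbf{x}}(t)=X(t)\mathbf{1}/n$.

## 4 Convergence Analysis for Non-Strongly Convex Objectives

We keep the assumptions of [2] and their numbering.

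**Assumption 4.1.** Any two nodes of $\mathcal G$ are joined by a path.

**Assumption 4.2.** The matrix $A$ has non-negative entries, its rows and columns sum to one, and its second largest singular value $\sigma_2$ is less than one.

**Assumption 4.3.** Every $f_i$ is convex and $L$-smooth: for all $\mathbf{x},\mathbf{y}$,

$$0\le f_i(\mathbf{y})-f_i(\mathbf{x})-\langle\nabla f_i(\mathbf{x}),\mathbf{y}-\mathbf{x}\rangle\le\frac L2\|\mathbf{y}-\mathbf{x}\|^2 .$$

**Assumption 4.4.** For all $i$ and $\mathbf{x}$, $\ \mathbb{E}_\zeta\|\nabla F_i(\mathbf{x},\zeta)\|^2\le M^2$.

**Assumption 4.5.** For all $i$ and $\mathbf{x}$, $\ \mathbb{E}_\zeta\|\nabla F_i(\mathbf{x},\zeta)-\nabla f_i(\mathbf{x})\|^2\le\sigma^2$.

Double stochasticity gives $AJ=JA=J$ and $\|A\|_2=1$, hence $\|A-\mathbf{I}\|_2\le2$. The topology enters our bound through

$$\kappa=\sum_{k\ge0}\|A^k-J\|_2 .$$

We have $\kappa\le1/(1-\sigma_2)$, because $\|A-J\|_2=\sigma_2$ and $A^k-J=(A-J)^k$ for $k\ge1$.

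**Theorem 4.1.** Let Assumptions 3.1 and 4.1–4.5 hold, and suppose that

$$0<\alpha\le\frac1L,\qquad \omega\ge1-\frac1{(8\kappa+5)^2}.\tag{3}$$

Then for every $T\ge1$,

$$\frac1T\sum_{t=1}^T\big(\mathbb{E}f(\bar{\mathbf{x}}(t))-f(\mathbf{x}^*)\big)\le\frac{\|\mathbf{x}^*\|^2}{2T\alpha}+\frac{\sigma^2\alpha}{2n}+2\kappa^2M^2L\alpha^2.\tag{4}$$

For $T\ge n$, the choice $\alpha=\sqrt{n/T}/L$ gives the rate $O(1/\sqrt{nT})+O(n/T)$.

**Remark 4.1 (the theorem of Li and Xu).** Let $C>0$ and $\lambda\in(0,1)$ be any constants with $\|A^k-J\|\le C\lambda^k$ for all $k\ge0$, and put $K=C/(1-\lambda)$. Theorem 4.1 of [2] assumes

$$0<\alpha\le\frac1{8L},\qquad\omega>1-\frac1{3+24n+384n^2K^2},\tag{5}$$

and bounds the left-hand side of Eq. (4) by

$$\frac{\|\mathbf{x}^*\|^2}{T\alpha}+\frac{2\sigma^2\alpha}{n}+6K^2M^2L\alpha^2+24K^2\beta L\alpha^2,\tag{6}$$

where

$$\beta=\frac{(1-\omega)(3n+96n^2K^2)M^2}{1-(1-\omega)(3+24n+384n^2K^2)}\ge0 .$$

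This statement follows from ours. Indeed $\kappa\le K$, so for $n\ge2$,

$$(8\kappa+5)^2\le128K^2+50\le3+24n+384n^2K^2 .$$

For $n=1$ we have $\kappa=0$ and $25<27$. Thus Eq. (5) implies Eq. (3), and the bound in Eq. (4) is at most Eq. (6) term by term.

**Proof of Theorem 4.1.**

*Step 1: the nodes stay close together.* For a sequence of random matrices $U(1),\dots,U(T)$, extended by zero to $t\le0$, let

$$\|U\|_T=\Big(\frac1T\sum_{t=1}^T\mathbb{E}\|U(t)\|^2\Big)^{1/2}.$$

This is an $L^2$ norm, so it obeys the triangle inequality. Delaying a sequence does not increase it.

For $1\le t\le T$, define the disagreement, the movement and the compression error by

$$Y(t)=X(t)(\mathbf{I}-J),\qquad D(t)=X(t+1)-X(t),\qquad R(t)=\hat X(t+1)-X(t).$$

The second line of Eq. (2) is then exact gossip with a perturbation $W$:

$$X(t+1)=X(t)A+W(t),\qquad W(t)=R(t)(A-\mathbf{I})-\alpha\nabla(t).\tag{7}$$

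All these sequences have finite norm, since each round preserves square integrability by Assumptions 3.1 and 4.4.

From Eq. (7), $X(1)=0$ and $AJ=JA=J$, we get

$$Y(t)=\sum_{k\ge0}W(t-1-k)(A^k-J),\qquad D(t)=Y(t)(A-\mathbf{I})+W(t).$$

The triangle inequality therefore gives

$$\|Y\|_T\le\kappa\|W\|_T,\qquad\|D\|_T\le(2\kappa+1)\|W\|_T.\tag{8}$$

In round $t$, the input of $Q$ is $X(t)-\hat X(t)=D(t-1)-R(t-1)$, and its output minus its input is $R(t)$. Assumption 3.1, applied to each column given the past, yields $\|R\|_T\le\rho(\|D\|_T+\|R\|_T)$. Since $\rho\le1/(8\kappa+5)$,

$$\|R\|_T\le\frac{\rho}{1-\rho}\|D\|_T\le\frac{\|D\|_T}{8\kappa+4}\le\frac14\|W\|_T.\tag{9}$$

By the definition of $W$ and Assumption 4.4,

$$\|W\|_T\le2\|R\|_T+\alpha\sqrt n\,M\le\frac12\|W\|_T+\alpha\sqrt n\,M.\tag{10}$$

Hence $\|W\|_T\le2\alpha\sqrt n\,M$, and Eq. (8) gives $\|Y\|_T\le2\kappa\alpha\sqrt n\,M$.

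*Step 2: the average makes progress.* Fix $t$, omit it from the notation, and put $\mathbf{g}=\frac1n\sum_i\nabla f_i(\mathbf{x}_i)$. Assumption 4.3 at the point $\mathbf{x}_i$ bounds $f_i(\bar{\mathbf{x}})$ from above and $f_i(\mathbf{v})$ from below, for any $\mathbf{v}\in\mathbb{R}^d$. Subtracting the two bounds and averaging over $i$ gives

$$f(\bar{\mathbf{x}})-f(\mathbf{v})\le\langle\mathbf{g},\bar{\mathbf{x}}-\mathbf{v}\rangle+\frac L{2n}\|Y\|^2.\tag{11}$$

Take $\mathbf{v}=\mathbf{x}^*+\alpha\mathbf{g}$. As $\nabla f(\mathbf{x}^*)=0$ and $L\alpha\le1$, smoothness gives $f(\mathbf{v})\le f(\mathbf{x}^*)+\frac\alpha2\|\mathbf{g}\|^2$. Therefore

$$\begin{aligned}f(\bar{\mathbf{x}})-f(\mathbf{x}^*)-\frac L{2n}\|Y\|^2&\le\langle\mathbf{g},\bar{\mathbf{x}}-\mathbf{x}^*\rangle-\frac\alpha2\|\mathbf{g}\|^2\\&=\frac{\|\bar{\mathbf{x}}-\mathbf{x}^*\|^2-\|\bar{\mathbf{x}}-\alpha\mathbf{g}-\mathbf{x}^*\|^2}{2\alpha}.\end{aligned}\tag{12}$$

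Since $(A-\mathbf{I})\mathbf{1}=0$, Eq. (2) gives $\bar{\mathbf{x}}(t+1)=\bar{\mathbf{x}}-\alpha\nabla(t)\mathbf{1}/n$. Given the past, this vector has mean $\bar{\mathbf{x}}-\alpha\mathbf{g}$. Its variance is at most $\alpha^2\sigma^2/n$, by independence and Assumption 4.5. So

$$\mathbb{E}\|\bar{\mathbf{x}}-\alpha\mathbf{g}-\mathbf{x}^*\|^2\ge\mathbb{E}\|\bar{\mathbf{x}}(t+1)-\mathbf{x}^*\|^2-\frac{\alpha^2\sigma^2}n .$$

Take expectations in Eq. (12) and average over $t$. The distances telescope, and $\bar{\mathbf{x}}(1)=0$, so

$$\frac1T\sum_{t=1}^T\big(\mathbb{E}f(\bar{\mathbf{x}}(t))-f(\mathbf{x}^*)\big)\le\frac{\|\mathbf{x}^*\|^2}{2T\alpha}+\frac{\sigma^2\alpha}{2n}+\frac L{2n}\|Y\|_T^2.\tag{13}$$

By Step 1, the last term is at most $2\kappa^2M^2L\alpha^2$. ∎

**Remark 4.2 (where the work is saved).** Step 1 replaces Eqs. (20)–(32) of [2]. The conclusion needs only $\|Y\|_T$, and in this norm a delay costs nothing. The expansion of squared sums, the two coupled recursions and the induction that produces $\beta$ all disappear. Step 2 replaces Eqs. (9)–(19) of [2]. The shift by $\alpha\mathbf{g}$ supplies exactly the term that completes the square in Eq. (12), so $\|\mathbf{g}\|$ is never estimated.

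## 5 Sensitivity to Compression Fidelity

For symmetric weights, Step 1 becomes exact once the factor $2\kappa+1$ in Eq. (8) and the factor $2$ in Eq. (10) are sharpened.

**Proposition 5.1.** Let $n\ge2$, and let $A$ be a symmetric matrix satisfying Assumption 4.2, with smallest eigenvalue $\mu\in(-1,1)$. Put

$$\rho_*=\frac{1+\mu}{3-\mu},\qquad\theta=\frac{2(1-\mu)\rho}{(1+\mu)(1-\rho)}.$$

(a) If $\rho<\rho_*$, then $\theta<1$. Under Assumptions 3.1 and 4.1–4.5 with $0<\alpha\le1/L$, we have $\|Y\|_T\le\kappa\alpha\sqrt n\,M/(1-\theta)$. Moreover, Eq. (4) holds with its last term replaced by $\kappa^2M^2L\alpha^2/\big(2(1-\theta)^2\big)$.

(b) If $\rho>\rho_*$, there are objectives and an operator $Q$ satisfying the assumptions for which $\|Y(t)\|$ grows exponentially for every $\alpha>0$.

The proof is in Appendix A. Part (b) concerns the local parameters under a worst-case operator. It makes no claim about the objective value or about particular operators such as Top-$k$.

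Table 2 compares the conditions on a ring of eight nodes with all weights equal to $1/3$. There $\sigma_2=(1+\sqrt2)/3$, $\kappa\approx5.12$ and $\mu=-1/3$.

**Table 2:** Upper limits on $1-\omega$ for the eight-node ring

| Result | Limit |
|---|---|
| [2], with its constants $C=\sqrt7$ and $\lambda=\sigma_2$ | about $2.2\times10^{-7}$ |
| Theorem 4.1 | about $4.7\times10^{-4}$ |
| Proposition 5.1 | $0.04$ |

## 6 Conclusion and Future Work

The convergence theorem of Li and Xu follows from triangle inequalities in one norm on trajectories, together with one completed square. The same argument improves its hypotheses and constants. It would be useful to find equally short proofs that dispense with Assumption 4.4, or that give exact thresholds for specific compression operators.

## Appendix A. Proof of Proposition 5.1

(a) The inequality $\theta<1$ rearranges to $\rho<\rho_*$. We use the consensus penalty $q(U)=\frac12\langle U(\mathbf{I}-A),U\rangle$, as in [16]. It satisfies $0\le q(U)\le\frac{1-\mu}2\|U\|^2$. Since $W(t)=D(t)+X(t)(\mathbf{I}-A)$ and $A$ is symmetric,

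$$\langle W(t),D(t)\rangle=\|D(t)\|^2-q(D(t))+q(X(t+1))-q(X(t)).$$

Take expectations and average over $t$. Using $X(1)=0$ and the Cauchy–Schwarz inequality, we obtain $\frac{1+\mu}2\|D\|_T^2\le\|W\|_T\|D\|_T$. Hence $\|D\|_T\le\frac2{1+\mu}\|W\|_T$.

The first inequality of Eq. (9) holds for every $\rho<1$, and $\|A-\mathbf{I}\|_2=1-\mu$. So Eq. (10) becomes

$$\|W\|_T\le\theta\|W\|_T+\alpha\sqrt n\,M .$$

The claims now follow from Eqs. (8) and (13), neither of which uses the fidelity threshold.

(b) Let $d=1$, and let $v\ne0$ be a row vector with $vA=\mu v$. Then $v\mathbf{1}=0$. Take $f_i(x)=v_ix$ with exact gradients, and $Q(x)=(1+\rho)x$. The assumptions hold, with $f\equiv0$ and $\mathbf{x}^*=0$.

All iterates are multiples of $v$, so we may write

$$Y(t)=X(t)=\Big(u_t-\frac{\alpha}{1-\mu}\Big)v,\qquad R(t)=r_tv .$$

Then $D(t)=(\mu-1)(u_t+r_t)v$ and $R(t+1)=\rho\big(D(t)-R(t)\big)$. That is,

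$$\begin{pmatrix}u_{t+1}\\r_{t+1}\end{pmatrix}=H\begin{pmatrix}u_t\\r_t\end{pmatrix},\qquad H=\begin{pmatrix}\mu&\mu-1\\\rho(\mu-1)&\rho(\mu-2)\end{pmatrix},\qquad u_1=\frac\alpha{1-\mu},\quad r_1=0 .$$

We have $\det H=-\rho$ and $\det(H+\mathbf{I})=1+\mu-\rho(3-\mu)<0$. Thus $H$ has real eigenvalues $z_1<-1$ and $z_2\in(0,1)$.

Both off-diagonal entries of $H$ are nonzero, so neither coordinate vector is an eigenvector. Consequently the initial vector has a nonzero component along the eigenvector for $z_1$, and that eigenvector has a nonzero first coordinate. Hence $u_t=c_1z_1^t+c_2z_2^t$ with $c_1\ne0$, and $\|Y(t)\|$ grows exponentially. ∎
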